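# Learning Welfare That Cannot Be Estimated: A Fundamental Theorem for Fair-PAC Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-PAC learning asks for a near-optimal model from a sample whose size depends on neither the group distributions nor the group weights. Cousins (2021) developed it for *malfare*, showed that weighted Nash *welfare* cannot be estimated from any such sample, and asked what a parallel theory of welfare could look like. Later guarantees are exponential in the reciprocal of the smallest weight.

We give this theory for model classes closed under randomization. For every bounded utility function, we determine exactly which power-mean welfare functions are learnable uniformly over the weights. A nontrivial PAC-learnable class falls into one of two cases. If every group can be given some fixed positive utility, then every fair welfare function is learnable, by a polynomial reduction to PAC learning. Otherwise, all positive powers are learnable and no finite negative power is. Nash welfare is then learnable exactly when the class admits a *universal code*, and never at a polynomial rate.

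We also obtain near-optimal sample complexities that do not depend on the number of groups. In particular, $\tilde O(d/\varepsilon^2)$ examples suffice to maximize the Nash welfare of group accuracies in binary classification with VC dimension $d$.

## 1 Introduction

Welfare-centric machine learning scores a model by aggregating its performance over groups. Under the axioms studied by Cousins (2021), the aggregate is a weighted power mean. It is a *malfare* with power $p\ge1$ when performance is measured by risk, and a *welfare* with power $p\le 1$ when it is measured by utility.

Malfare is Lipschitz continuous, so uniform convergence of the risks suffices to learn it. Welfare is not. Two groups with utilities $1,q$ and weights $1-\beta,\beta$ have Nash welfare $q^\beta$. A bounded sample cannot distinguish $q=0$ from a tiny positive $q$, yet for small $\beta$ the two welfares differ by almost $1$. From this example, Cousins (2021, Example 4.2 and Section 8.1) concludes that a direct translation of fair-PAC (FPAC) learning to welfare would be largely vacuous. He suggests that a welfare theory must either exclude the non-Lipschitz behavior or give up uniformity.

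We show that neither concession is necessary once the learner may output a *lottery* over models. A learner does not need to know the utility of a group that it cannot observe. It only needs to give that group a fair share of whatever the optimum gives it, and a small amount of randomization can often do so. Our main theorem says exactly when.

### 1.1 Related Work

The closest work is Cousins (2023), which bounds the sample complexity of welfare maximization through Hölder continuity. The bounds become exponential as $p$ or the least weight $w_{\min}$ approaches $0$. For Nash welfare the Hölder exponent is $w_{\min}$, so this route costs $\varepsilon^{-\Omega(g)}$ samples even for $g$ equally weighted groups. Those bounds also cover deterministic models, for which dependence on the weights is unavoidable (Observation 2.2).

Zhang, Deo-Campo Vuong, and Luo (2024) study bandits with finitely many arms and $g$ equally weighted agents. They show that the optimal Nash regret per round scales as $T^{-1/g}$ in the horizon $T$, up to logarithms. Their lower bound hides a rare reward for one agent, and Lemma 3.5 extends that device to arbitrary classes.

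Reductions from convex objectives to linear optimization appear in Narasimhan et al. (2015), Agarwal et al. (2018), and Alabi, Immorlica, and Kalai (2018). Lemma 3.3 is a variant of these. The egalitarian case is multi-distribution learning, where randomized predictors are standard (Haghtalab, Jordan, and Zhao, 2022; Z. Zhang et al., 2024). The guarantees in these works concern Lipschitz objectives or constraints.

We borrow several other tools. Mixing in a fixed distribution to control a logarithm is familiar from portfolio selection (Helmbold et al., 1998; see also Orseau, Lattimore, and Legg, 2017). Duetting, Feldman, and Molina (2026) similarly use a baseline allocation to learn constant-factor fair allocations. Our coding condition resembles those of Elias (1975) and Shtarkov (1987). Our gradient estimator combines geometric resampling (Neu and Bartók, 2013) with randomized truncation (Rhee and Glynn, 2015). Levy et al. (2020) use the latter to remove dependence on population size in robust optimization.

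### 1.2 Contributions

1. Theorem 3.1 classifies all bounded utility classes, without assuming uniform convergence. For a nontrivial PAC-learnable class there are three possibilities, described by two properties defined in Section 2.

   | Class | Learnable powers $p$ | Cost of Nash welfare |
   |---|---|---|
   | Positive floor | $[-\infty,1]$ | polynomial reduction to PAC |
   | Zero floor, codable | $\{-\infty\}\cup[0,1]$ | finite, but $e^{\Omega(1/\sqrt\varepsilon)}$ |
   | Zero floor, not codable | $\{-\infty\}\cup(0,1]$ | infinite |

2. For classification, welfare-FPAC learning is equivalent to PAC learning, both statistically and in polynomial time (Corollary 3.2).

3. Theorem 4.1 gives worst-case sample complexities for pseudodimension $d$ and arbitrarily many groups. They are $\tilde\Theta(d\,\varepsilon^{-\max(2,\,2-p)})$ for binary classification, and $\tilde\Theta(d\,\varepsilon^{-2/p})$ for general utilities with $0<p<1$. For Nash welfare over coverable classes, the answer is $(1/\varepsilon)^{(1+o(1))/(e\varepsilon)}$.

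The longer proofs are in the appendix.

## 2 Aggregating Utility over Lotteries

### 2.1 Welfare Learnability

Let $\mathcal Z$ be a space of individuals, $\mathcal H$ a space of hypotheses, and $u:\mathcal H\times\mathcal Z\to[0,1]$ a jointly measurable utility function. A *lottery* $\pi$ is a probability measure on $\mathcal H$, and we identify $h$ with its point mass. Write
$$u(\pi,z)=\mathbb E_{h\sim\pi}\,u(h,z),\qquad U(\pi;D)=\mathbb E_{z\sim D}\,u(\pi,z).$$
Given group distributions $D_1,\dots,D_g$, let $U(\pi)\in[0,1]^g$ have coordinates $U_i(\pi)=U(\pi;D_i)$. Inequalities between vectors are coordinatewise.

For positive weights $w$ summing to $1$ and $p\in[-\infty,1]$, the *power-mean welfare* is
$$W(x)=W_p(x;w)=\Big(\sum_i w_ix_i^p\Big)^{1/p}.$$
It is extended by limits, so that $W_0(x)=\prod_ix_i^{w_i}$ (Nash welfare) and $W_{-\infty}(x)=\min_ix_i$. On $[0,\infty)^g$ it is continuous, nondecreasing, concave, and homogeneous of degree one. Hence the *regret*
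$$\operatorname{Reg}(\pi)=\sup_{\pi'}W(U(\pi'))-W(U(\pi))$$
is convex in $\pi$ and lies in $[0,1]$.

**Definition 2.1 (Welfare Learnability).** A learner knows $u$, $p$, and $w$. It draws samples from groups of its choice, possibly adaptively, and outputs a lottery. Let $m_p(\varepsilon,g)$ be the least $m$ such that, for every $w$, some learner drawing at most $m$ samples has expected regret at most $\varepsilon$ on all $D_1,\dots,D_g$.

- $\mathcal H$ is *$p$-learnable* if $m_p(\varepsilon,g)<\infty$ for all $\varepsilon>0$ and $g$.
- $\mathcal H$ is *welfare-FPAC-learnable* if $\sup_{p\le1}m_p(\varepsilon,g)<\infty$ for all $\varepsilon>0$ and $g$.

By Markov's inequality, this is equivalent to an $\varepsilon$-$\delta$ definition. Thus welfare-FPAC learning is the definition of Cousins (2021), with welfare in place of malfare, applied to the class of lotteries. For $g=1$ the objective is linear, so a lottery can be replaced by a draw from it. That case is ordinary agnostic *PAC learning* with loss $1-u$.

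**Observation 2.2 (Lotteries Are Necessary).** Take accuracy as utility, and any class with at least three binary classifiers. Two of them, $h$ and $h'$, agree at some $x_0$ and differ at some $x_1$. Let group 1 be the point $(x_0,h(x_0))$. Let group 2, of weight $\beta$, be $(x_1,\sigma)$ with probability $q=1/(2m)$ and $(x_0,1-h(x_0))$ otherwise, where $\sigma$ is a hidden fair bit.

One of $h,h'$ has Nash welfare $q^\beta$. Every deterministic classifier that does not predict $\sigma$ at $x_1$ has welfare $0$. A learner with $m$ samples sees $\sigma$ with probability at most $1/2$, so any deterministic output has expected regret at least $q^\beta/4$. This tends to $1/4$ as $\beta\to0$.

### 2.2 Floors and Codes

**Definition 2.3 (Properties of Utility Classes).**

1. The *floor* of $\mathcal H$ is $v=\inf_D\sup_hU(h;D)$.
2. $\mathcal H$ is *codable* if for every $\eta>0$ there are a lottery $\mu$ and $c\in(0,1]$ with
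$$u(\mu,z)\ge c\,u(h,z)^{1+\eta}\quad\text{for all }h,z.$$
3. $\mathcal H$ is *$\kappa$-coverable*, for $\kappa\ge1$, if some lottery $\mu$ has $u(\mu,z)\ge u(h,z)/\kappa$ for all $h,z$.
4. $\mathcal H$ is *trivial* if for every $\eta>0$ some lottery $\mu$ has $u(\mu,z)\ge u(h,z)-\eta$ for all $h,z$.

A trivial class has no conflicts of interest. It is learnable from no data, since each $W$ is uniformly continuous on $[0,1]^g$. Finite classes are coverable, and coverable classes are codable.

If we read $\ln(1/u)$ as a code length, codability says that one mixture code matches the best code for each individual, up to a factor $1+\eta$ and an additive constant.

**Example 2.4 (Geometric and Poisson Forecasts).** Let $u(h,z)$ be the probability that a distribution $h$ assigns to the integer $z$. For the geometric and Poisson families, $\sup_hu(h,z)\to0$ as $z\to\infty$. Both are therefore totally bounded in the uniform norm, hence PAC-learnable. Both are nontrivial, and uniform distributions on long intervals show that both have floor zero.

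For the geometric family, $u(\theta,z)=\theta(1-\theta)^{z-1}\le1/z$. Integrating the prior density $\eta\theta^{\eta-1}$ over $\theta\le1/(2z)$ gives $u(\mu,z)\ge c\,z^{-1-\eta}$, so this family is codable.

For the Poisson family, $\sup_hu(h,z)\asymp z^{-1/2}$. Since $\sum_zu(\mu,z)=1$, codability fails at $\eta=1$.

## 3 Characterizing Welfare Learnability

### 3.1 The Fundamental Theorem of Welfare Learning

A class that is not PAC-learnable is not $p$-learnable for any $p$, as the case $g=1$ shows. The next theorem settles all other nontrivial classes.

**Theorem 3.1 (Fundamental Theorem of Welfare Learning).** Suppose $\mathcal H$ is nontrivial and PAC-learnable, with floor $v$.

1. $\mathcal H$ is $p$-learnable for $p=-\infty$ and for every $p\in(0,1]$.
2. If $v>0$, then $\mathcal H$ is welfare-FPAC-learnable. The learner makes $\operatorname{Poly}(g,1/\varepsilon,1/v)$ calls to a PAC learner at inverse-polynomial accuracy, and draws polynomially many further samples.
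3. If $v=0$, then $\mathcal H$ is not $p$-learnable for any $p\in(-\infty,0)$.
4. If $v=0$, then $\mathcal H$ is $0$-learnable if and only if it is codable. In that case $\sup_{p\in[0,1]}m_p(\varepsilon,g)<\infty$.
5. If $v=0$, there is $c>0$ such that $m_0(\varepsilon,2)\ge e^{c/\sqrt\varepsilon}$ for all small $\varepsilon$.

All the negative statements hold with two groups.

In particular, Nash welfare is learnable for every finite class, including those for which it cannot be estimated. It is learnable for geometric forecasts, but not for Poisson forecasts.

**Corollary 3.2 (Welfare-FPAC and PAC Learning).** A nontrivial class is welfare-FPAC-learnable if and only if it is PAC-learnable and has a positive floor. For $k$-label classification with accuracy as utility, a class containing the constant classifiers is welfare-FPAC-learnable if and only if it is PAC-learnable. The same holds for polynomial-time learnability, with overhead polynomial in $k$.

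*Proof.* The first claim follows from items 2 and 3. The constant classifiers give $v\ge1/k$. Besides calling the PAC learner, the reduction below only evaluates hypotheses, updates weights, and maximizes a power mean over a cube cut by one halfspace. The last step is a water-filling computation. ∎

### 3.2 Reducing to PAC Learning

We use the standard guarantee of the Hedge algorithm (Cesa-Bianchi and Lugosi, 2006). Let $A$ be finite, let $G_t\in\mathbb R^A$ satisfy $\alpha\|G_t\|_\infty\le1$, and let $\lambda_t\propto\exp(\alpha\sum_{s<t}G_s)$. Then every distribution $\lambda$ on $A$ satisfies
$$\frac1T\sum_{t\le T}\langle\lambda-\lambda_t,G_t\rangle\le\frac{\ln|A|}{\alpha T}+\frac\alpha T\sum_{t\le T}\langle\lambda_t,G_t^2\rangle.\tag{1}$$

**Lemma 3.3 (Approximate Domination).** Let $\Phi:[0,1]^g\to\mathbb R$ be continuous and concave, and let $\tau,\delta\in(0,1)$. Put $T=\lceil\ln(2g)/\tau^2\rceil$. Using $T$ calls to a PAC learner with expected regret $\tau\delta/(2T)$, and $O(gT\tau^{-2}\ln(2gT/\delta))$ further samples, one can find a lottery $\bar\pi$ and $\bar x\in[0,1]^g$ such that, with probability at least $1-\delta$,
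$$\Phi(\bar x)\ge\sup_\pi\Phi(U(\pi))\qquad\text{and}\qquad U(\bar\pi)\ge\bar x-5\tau.$$

*Proof.* Run Hedge over the groups with $\alpha=\tau$. In round $t$, run the PAC learner on $\sum_i\lambda_{t,i}D_i$ to get $\pi_t$. Estimate $U(\pi_t)$ by $y_t\in[0,1]^g$ from fresh samples. Let $x_t$ maximize $\Phi$ over
$$\{x\in[0,1]^g:\langle\lambda_t,x\rangle\le\langle\lambda_t,y_t\rangle+2\tau\},$$
and put $G_t=x_t-y_t$. Let $\bar\pi,\bar x,\bar y$ be the averages over rounds.

By Markov's and Hoeffding's inequalities, with probability at least $1-\delta$ every $\pi_t$ is $\tau$-optimal for its mixture and every $\|y_t-U(\pi_t)\|_\infty\le\tau$. Then the displayed set contains every $U(\pi)$, and concavity gives the first claim. Applying (1) to point masses gives $\bar x-\bar y\le4\tau$, and the second claim follows. ∎

*Proof of Theorem 3.1, items 1 and 2.* Take $\Phi=W$. When the lemma succeeds, the regret is at most $5\tau$ for $p=-\infty$. For $p\in(0,1]$, subadditivity of $x^p$ gives $W(U(\bar\pi))^p\ge W(\bar x)^p-(5\tau)^p$, so the regret is at most $(5\tau)^p/p$. This proves item 1.

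Now let $v>0$. The vectors $U(\pi)$ form a bounded convex set, so the minimax theorem gives
$$\sup_\pi\min_iU_i(\pi)=\min_\lambda\sup_\pi\langle\lambda,U(\pi)\rangle\ge v.$$
The lemma with $\Phi=\min$ and $\tau=v/10$ therefore yields $\mu$ with $U(\mu)\ge v/2$. Apply it again with $\Phi=W$ and $\tau=\varepsilon v/10$, and output $\hat\pi=(1-\varepsilon)\bar\pi+\varepsilon\mu$. Then $U(\hat\pi)\ge(1-\varepsilon)\bar x$. By homogeneity, $\hat\pi$ attains a $1-\varepsilon$ fraction of the optimal welfare with probability at least $1-2\delta$. No parameter depends on $p$ or $w$. ∎

### 3.3 Learning Without Estimating

With floor zero, some groups may have utilities too small to observe. We optimize a polynomial surrogate of welfare. The surrogate can be far from the true objective, but we show that its error nearly cancels between our lottery and the optimum.

Fix $p\in(-\infty,1)$. Let $\phi(x)=(x^p-1)/p$, with $\phi=\ln$ when $p=0$, so that $\phi(W(x))=\sum_iw_i\phi(x_i)$. The binomial series gives
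$$\phi'(x)=\sum_{n\ge0}b_n(1-x)^n,\qquad b_n=\prod_{j=1}^n\Big(1-\frac pj\Big)>0 .$$
For an integer $N\ge1$, define
$$\phi_N(x)=-\sum_{n<N}\frac{b_n(1-x)^{n+1}}{n+1},\qquad F_N(x)=\sum_iw_i\phi_N(x_i),\qquad\psi=\phi_N-\phi.$$
On $[0,1]$, the function $\phi_N$ is increasing and concave, and $\psi$ is nonnegative and nonincreasing. For $n\ge N$ we have $(1-x)^{n+1}\le e^{-Nx/2}(1-x/2)^{n+1}$, so
$$\psi(x)\le e^{-Nx/2}\,|\phi(x/2)|.\tag{2}$$
For $p\ge0$ we also have $b_n\le(n+1)^{-p}$ and $|\phi(x)|\le\ln(1/x)$.

Concavity of $\phi$ gives $\phi(W(x))-\phi(W(y))\ge W(x)^{p-1}(W(x)-W(y))$. Hence, whenever $W(x)>0$ and the terms are finite,
$$W(x)-W(y)\le W(x)^{1-p}\Big[F_N(x)-F_N(y)+\sum_iw_i\big(\psi(y_i)-\psi(x_i)\big)\Big].\tag{3}$$

**Lemma 3.4 (Cancellation).** Let $p\in[0,1)$, $\eta\ge0$, and $c,q\in(0,1)$. If $x,y\in[0,1]^g$ satisfy $y_i\ge c\,x_i^{1+\eta}$ for all $i$, then
$$W(x)-W(y)\le W(x)^{1-p}\big(F_N(x)-F_N(y)\big)+\psi(cq^{1+\eta})+C_p\Big(\eta+\frac{\ln(1/c)}{\ln(1/q)}\Big),$$
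where $C_0=1/e$ and $C_p=1$ otherwise.

*Proof.* We may assume $W(x)>0$. Write $\theta=\eta+\ln(1/c)/\ln(1/q)$. We bound $\psi(y_i)-\psi(x_i)$ in (3).

If $x_i\ge q$, it is at most $\psi(cq^{1+\eta})$. If $x_i=0$, which requires $p>0$, it is at most $0$. If $0<x_i<q$, put $x_i'=cx_i^{1+\eta}\le\min(x_i,y_i)$. By monotonicity of $\psi$ and $\phi_N$,
$$\psi(y_i)-\psi(x_i)\le\psi(x_i')-\psi(x_i)\le\phi(x_i)-\phi(x_i').$$
Since $\phi'(s)=s^p/s$,
$$\phi(x_i)-\phi(x_i')\le x_i^p\ln\frac{x_i}{x_i'}\le\theta\,x_i^p\ln\frac1{x_i}\le\theta\,|\phi(x_i)|.$$
These last terms have weighted sum at most $\theta|\phi(W(x))|$. Finally, $s^{1-p}|\phi(s)|\le1-s$ on $(0,1]$, and $s\ln(1/s)\le1/e$. ∎

*Proof of sufficiency in Theorem 3.1, item 4.* Item 1 covers $p=1$, so let $p\in[0,1)$. Take $\mu,c$ from codability with $\eta=\varepsilon$, and put $q=(\varepsilon c)^{1/\varepsilon}$. By (2), there is an $N$ independent of $p$ and $w$ with $\psi(\varepsilon cq^{1+\varepsilon})\le\varepsilon$.

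The function $F_N$ is nondecreasing and $N$-Lipschitz in $\|\cdot\|_\infty$. So Lemma 3.3 with $\tau=\varepsilon/(5N)$ gives, with probability at least $1-\varepsilon$, a lottery $\bar\pi$ that maximizes $F_N\circ U$ to within $\varepsilon$. Output $\hat\pi=(1-\varepsilon)\bar\pi+\varepsilon\mu$.

Let $x=U(\pi)$ for any lottery $\pi$. Jensen's inequality gives $U_i(\mu)\ge cx_i^{1+\varepsilon}$. Put $y_i=\max\{U_i(\bar\pi),\varepsilon cx_i^{1+\varepsilon}\}$. Then $F_N(y)\ge F_N(x)-\varepsilon$, and Lemma 3.4 with constant $\varepsilon c$ gives $W(y)\ge W(x)-3\varepsilon$. Since $U(\hat\pi)\ge(1-\varepsilon)y$, the expected regret is at most $5\varepsilon$. ∎

### 3.4 Groups That Cannot Be Observed

The converse statements all rest on one lemma. With floor zero, a successful learner supplies a single lottery that is near-optimal for every population hidden inside the second group.

**Lemma 3.5 (Hidden Populations).** Suppose $v=0$ and $g=2$. Fix $p$ and $w$, and suppose that some learner with $m\ge1$ samples has expected regret at most $\varepsilon>0$ on all instances. Then for every $D_1$ there is a lottery $\mu$ such that
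$$W\big(U(\mu;D_1),\,qU(\mu;Q)\big)\ge W\big(U(\pi;D_1),\,qU(\pi;Q)\big)-3\varepsilon$$
for all distributions $Q$, all $q\in(0,\frac1{2m}]$, and all lotteries $\pi$.

*Proof.* Choose $s>0$ with $W(x_1,x_2+s)\le W(x_1,x_2)+\varepsilon$ on $[0,1]^2$. Choose $\nu$ with $\sup_hU(h;\nu)\le s$. Let $\mu$ be the learner's mean output on $(D_1,\nu)$.

Now let $D_2=(1-q)\nu+qQ$. With probability at least $1-qm\ge1/2$, the first $m$ draws from $D_2$ all come from the component $\nu$. Conditionally on this event, the learner behaves as on $(D_1,\nu)$. Regret is nonnegative and convex, so $\operatorname{Reg}(\mu)\le\varepsilon/(1-qm)\le2\varepsilon$ on $(D_1,D_2)$. To finish, use $qU(\cdot\,;Q)\le U(\cdot\,;D_2)\le qU(\cdot\,;Q)+s$. ∎

Appendix A.1 derives the rest of Theorem 3.1 from this lemma. For $p<0$, a suitable weight forces $\mu$ to nearly dominate the whole class. For $p=0$, each weight forces $\mu$ to cover one range of utilities, and mixing over the weights gives a universal code. A fast Nash learner would force the optimal lottery to barely move as $D_1$ changes, which makes the class trivial.

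## 4 Sample Complexity for Arbitrarily Many Groups

We now bound $m_p(\varepsilon)=\sup_gm_p(\varepsilon,g)$, so there may be more groups than samples. The *pseudodimension* of $\mathcal H$ is the VC dimension of the sets $\{(z,t):u(h,z)>t\}$. For binary accuracy it is the VC dimension of $\mathcal H$. We take $\mathcal H$ countable to avoid measurability conditions. Implicit constants may depend on $p$, and $\tilde O$ hides powers of $\ln(1/\varepsilon)$.

**Theorem 4.1 (Optimal Rates).** Suppose $\mathcal H$ has pseudodimension at most $d$, where $d\ge2$, and fix $p\in(-\infty,1)$.

1. Suppose some lottery $\mu$ has $u(\mu,z)\ge v_0$ for all $z$, for a constant $v_0>0$. Then
$$m_p(\varepsilon)=\tilde O\big(d\,\varepsilon^{-\max(2,\,2-p)}\big).$$
Some binary classification problems with $v_0=1/2$ require this many samples, up to logarithmic factors.
2. If $0<p<1$, then $m_p(\varepsilon)=\tilde O(d\,\varepsilon^{-2/p})$. Some classes require $\Omega(d\,\varepsilon^{-2/p})$ samples.
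3. If $\mathcal H$ is $\kappa$-coverable, then for fixed $d,\kappa$ and $\varepsilon\to0$,
$$\ln m_0(\varepsilon)\le(1+o(1))\,\frac{\ln(1/\varepsilon)}{e\,\varepsilon}.$$
A class with $d=\kappa=2$ attains equality, already with two groups.

The upper bounds use one algorithm. It runs Hedge over a finite set $A$ of lotteries, with unbiased gradients of $F_N\circ U$. The marginal value $\phi_N'(U_i)$ of helping group $i$ is estimated by counting how many of its members the current lottery fails before it first succeeds.

**Algorithm 1 (Welfare Maximization by Counting Failures).** The parameters are $A$, $N$, $\alpha$, $T$, and $1=s_0\ge s_1\ge\dots\ge s_{N-1}>0$. In round $t$, let $\pi_t$ be the Hedge mixture over $A$.

1. Draw $i\sim w$ and $z\sim D_i$. Independently draw $K\in\{0,\dots,N-1\}$ with $\Pr(K\ge n)=s_n$.
2. Perform at most $K$ trials, stopping at the first success. A trial draws a fresh $z'\sim D_i$ and succeeds with probability $u(\pi_t,z')$. Let $J$ be the number of failures.
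3. Put $\Lambda=\sum_{n=0}^Jb_n/s_n$ and $G_t(a)=\Lambda\,u(a,z)$ for $a\in A$.

Output $\bar\pi=\frac1T\sum_t\pi_t$.

Poorly served groups make a round both costly and noisy. Under item 1, they also make the gradient toward $\mu$ large. Hedge has small regret against $\mu$, so the average cost of a round stays bounded. This is why Nash welfare costs only logarithmically more than accuracy. The proofs are in Appendices A.2 and A.3.

## 5 Conclusion

### 5.1 Welfare and Malfare Compared

The inestimability of welfare does not prevent uniform learning. For lotteries, the obstruction is the existence of groups that no hypothesis can help appreciably. Without such groups, all fair welfare functions reduce to PAC learning. With them, Nash welfare is the boundary among the finite powers, and universal coding decides whether it is learnable.

### 5.2 Open Questions

Our benchmark is the best lottery. The upper bounds also hold against the best single hypothesis, but that weaker benchmark may admit more learnable classes. The reduction of Theorem 3.1 is efficient but not sample-optimal, while Algorithm 1 enumerates a cover. We do not know whether the rates of Theorem 4.1 can be attained with polynomially many optimization calls.

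## A Deferred Proofs

### A.1 The Converse Statements of Theorem 3.1

Throughout, $v=0$, the weights are $(1-\beta,\beta)$, and $\delta_z$ is the point mass at $z$. Since $\mathcal H$ is nontrivial, some $z_1$ has $a=\sup_hu(h,z_1)>0$. We may assume that all sample budgets are at least $2$.

**Item 3.** Suppose $m_p(\varepsilon,2)$ is finite for all $\varepsilon$, where $p=-r<0$. Fix $\eta\in(0,1/4)$ and $h_1$ with $u(h_1,z_1)\ge a/2$. Choose $\theta\in(0,1)$ so small that
$$\big((\eta a/2)^{-r}+((1-\eta)\theta)^{-r}\big)^{-1/r}\ge(1-2\eta)\theta.$$
Let $m$ samples suffice for $\varepsilon=\eta\theta/3$. Put $t=\eta\min\{\theta,\frac1{2m}\}$ and $\beta=(t/\theta)^r$. Take $\mu$ from Lemma 3.5 with $D_1=\delta_{z_1}$.

Consider any $h,z$ with $u(h,z)\ge\eta$. Use $Q=\delta_z$, $q=t/u(h,z)\le\frac1{2m}$, and $\pi=(1-\eta)h+\eta h_1$. The two utilities of $\pi$ in the lemma are at least $\eta a/2$ and $(1-\eta)t$, so its welfare is at least $(1-2\eta)\theta$. The welfare of $\mu$ is at most
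$$\beta^{-1/r}q\,u(\mu,z)=\theta\,u(\mu,z)/u(h,z).$$
Hence $u(\mu,z)\ge(1-3\eta)u(h,z)$. It follows that $u(\mu,z)\ge u(h,z)-3\eta$ for all $h,z$. Since $\eta$ was arbitrary, $\mathcal H$ is trivial, a contradiction. ∎

**Necessity in item 4.** Suppose $m_0(\varepsilon,2)$ is finite for all $\varepsilon$. Fix $\eta\in(0,1/8)$ and $h_1$ with $u(h_1,z_1)\ge(1-\eta)a$. Let $m$ samples suffice for $\varepsilon=\eta a/(3e^2)$, and put $q=1/(2m)$. Choose $\beta_0\in(0,1)$ with $q^{\beta_0}\ge1/e$ and $\eta^{\beta_0}\ge1-\eta$. For each integer $k\ge1$, take $\mu_k$ from Lemma 3.5 with $\beta=\beta_0/k$ and $D_1=\delta_{z_1}$.

Suppose $\xi=u(h,z)\ge e^{-k/\beta_0}$. Using $Q=\delta_z$ and $\pi=(1-\eta)h_1+\eta h$ gives
$$a^{1-\beta}\big(q\,u(\mu_k,z)\big)^\beta\ge(1-\eta)^3a^{1-\beta}(q\xi)^\beta-3\varepsilon.$$
Divide by $a^{1-\beta}(q\xi)^\beta\ge ae^{-2}$. This gives $(u(\mu_k,z)/\xi)^\beta\ge1-4\eta\ge e^{-8\eta}$, that is,
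$$u(\mu_k,z)\ge\xi\,e^{-8\eta k/\beta_0}.$$

Define the lottery $\mu=(e^{\eta/\beta_0}-1)\sum_{k\ge1}e^{-\eta k/\beta_0}\mu_k$. Given $\xi=u(h,z)>0$, take the least $k\ge1$ with $\xi\ge e^{-k/\beta_0}$. Then $e^{-k/\beta_0}\ge\xi e^{-1/\beta_0}$, so
$$u(\mu,z)\ge(e^{\eta/\beta_0}-1)\,e^{-9\eta/\beta_0}\,\xi^{1+9\eta}.$$
Thus $\mathcal H$ is codable. ∎

**Item 5.** If the claim fails, there are learners with regret $\varepsilon$ and budget $m\ge2$, for all weights, with $\varepsilon\ln^2(2m)$ arbitrarily small. Put $q=1/(2m)$ and $\beta=1/\ln(2m)$, so that $q^\beta=1/e$. Fix $T\ge1$ and put $\rho=3e(T+3)\varepsilon$. We may assume $\rho\le a/4$.

Fix $z$. For $t\ge0$, define
$$P_t=\frac{\delta_{z_1}+t\delta_z}{1+t},\qquad y(\pi)=u(\pi,z),\qquad A_t(\pi)=u(\pi,z_1)+t\,y(\pi).$$
Take $\mu_t$ from Lemma 3.5 with $D_1=P_t$. Since $P_0=\delta_{z_1}$, we can use the same $\mu_0$ for every $z$.

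For $t\le T+1$, apply the lemma with $Q=P_t$ and with $Q=P_{t+1}$. It shows that $\mu_t$ maximizes both $A_t$ and $\Gamma(A_t,y)$ to within $\rho$, where
$$\Gamma(A,y)=A^{1-\beta}(A+y)^\beta.$$
On the region $A\ge a/2$, $y\in[0,1]$ we have $1\le(A+y)/A\le3/a$, and therefore
$$\partial_y\Gamma\ge\beta a/3,\qquad0\le\partial_A\Gamma\le3/a.$$

Put $s=\beta a^2/18$. Suppose $t+s\le T+1$, and let $\Delta=y(\mu_{t+s})-y(\mu_t)$. Near-optimality of $\mu_{t+s}$ for $A_{t+s}$ gives
$$A_t(\mu_{t+s})\ge A_t(\mu_t)-s\Delta-\rho.$$
Both $A_t(\mu_t)$ and $A_t(\mu_{t+s})$ are at least $a-\rho-s\ge a/2$. If $\Delta>0$, near-optimality of $\mu_t$ for $\Gamma(A_t,y)$ now gives
$$\rho\ge\frac{\beta a}3\Delta-\frac3a(s\Delta+\rho)=\frac{\beta a}6\Delta-\frac{3\rho}a.$$
So in all cases $\Delta\le24\rho/(\beta a^2)$.

Starting from $0$, at most $(T+1)/s$ steps reach some $t\in[T,T+1]$. There, near-optimality for $A_t$ gives $y(\mu_t)\ge u(h,z)-2/T$ for every $h$. Summing the increments,
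$$u(\mu_0,z)\ge u(h,z)-\frac2T-\frac{432(T+1)\rho}{\beta^2a^4}\qquad\text{for all }h,z.$$
Take $T$ large, and then $\varepsilon/\beta^2$ small. This shows that $\mathcal H$ is trivial, a contradiction. ∎

### A.2 The Upper Bounds of Theorem 4.1

**Common setup.** Let $\gamma$ be a small accuracy parameter, and let $r=\max(0,-p)$. Then $B=\max_{n<N}b_n\le(eN)^r$. Let $\mu$ be the lottery in the hypothesis of item 1 or 3, or any lottery for item 2.

Put $\rho=\gamma/(NB)$. Draw $O(d\rho^{-1}\ln(1/\rho))$ pairs $(z,t)$, with $z\sim\sum_iw_iD_i$ and $t$ uniform on $[0,1]$. Let $\mathcal H'$ contain one hypothesis for each pattern of $\mathbf 1[u(h,z)>t]$ on these pairs. Sauer's lemma gives $\ln|\mathcal H'|=O(d\ln(1/\rho))$.

The symmetric differences of the threshold sets have VC dimension $O(d)$. By the ε-net theorem (Haussler and Welzl, 1987; Anthony and Bartlett, 1999), with probability at least $1-\rho$ the sample hits each one of measure above $\rho$. Then every $h$ has an $h'\in\mathcal H'$ with $\sum_iw_i|U_i(h)-U_i(h')|\le\rho$. Failure of this event adds at most $\gamma$ to the regret, so we condition on it.

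Run Algorithm 1 with
$$A=\{(1-\gamma)h+\gamma\mu:h\in\mathcal H'\}\cup\{\mu\},\qquad T=\big\lceil\ln(2|A|)/(\alpha\gamma)\big\rceil.$$
Condition on the past and on $i$, and write $\xi=U_i(\pi_t)$. For $n<N$ we have $\Pr(J\ge n)=s_n(1-\xi)^n$, so $\mathbb E\Lambda=\phi_N'(\xi)$. Also, $\Lambda$ is conditionally independent of $z$. Averaging over $i$, we see that $G_t$ is an unbiased gradient of $F_N\circ U$ at $\pi_t$. A round uses at most $J+2$ samples.

Put $L_n=\sum_{j\le n}b_j/s_j$. We have $L_n^2-L_{n-1}^2\le2L_nb_n/s_n$ and $\langle\pi_t,G_t^2\rangle\le\Lambda^2u(\pi_t,z)$. Under the same conditioning, these give
$$\mathbb E\langle\pi_t,G_t^2\rangle\le2\sum_{n<N}L_nb_n\,\xi(1-\xi)^n.\tag{4}$$

Let $V=\frac1T\sum_t\mathbb E\langle\pi_t,G_t^2\rangle$. For any lottery $\pi$, put $x=U((1-\gamma)\pi+\gamma\mu)$, so that $W(x)\ge W(U(\pi))-\gamma$. Since $\phi_N'\le NB$, some mixture over $A$ has surrogate value at least $F_N(x)-\gamma$. If $\alpha G_t\le1$, then (1) and concavity give
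$$F_N(x)-\mathbb E\,F_N(U(\bar\pi))\le2\gamma+\alpha V.\tag{5}$$

**Item 1.** Take $s_n=\min(1,b_n)$ and $\alpha=1/(NB)$. By (2), we can choose $N=\tilde O(1/\gamma)$ with
$$N\ge\max\{1/\gamma,\ 8(1+r)/v_0\}\qquad\text{and}\qquad\psi(\gamma v_0)\le\gamma.$$
Then $J+1\le\Lambda\le NB$ and $L_n\le B(n+1)$. For $n\ge1$,
$$(n+1)b_n-nb_{n-1}=b_n-pb_{n-1}\le(1+r)b_n.$$
Summation by parts therefore bounds (4) by $2B(1+r)\phi_N'(\xi)$. Let $S$ be the average of $\mathbb E\Lambda$ over the rounds. We obtain $\alpha V\le2(1+r)S/N$.

To bound $S$, compare with the action $\mu$. We have $G_t(\mu)\ge v_0\Lambda$. Splitting at $\xi=v_0/2$ and using $\phi_N'\le\phi'$ gives
$$\mathbb E\langle\pi_t,G_t\rangle=\mathbb E[\xi\phi_N'(\xi)]\le\frac{v_0}2\,\mathbb E\Lambda+(2/v_0)^r.$$
So (1) yields
$$\frac{v_0S}2\le(2/v_0)^r+\gamma+\frac{2(1+r)S}N.$$
The last term is at most $v_0S/4$, so $S=O(1)$. This bound holds whether or not the cover succeeded.

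Hence $\alpha V=O(\gamma)$. Since $U(\bar\pi)\ge\gamma v_0$, inequalities (3) and (5) give expected regret $O(\gamma)$. The rounds use at most $T(1+S)$ samples in expectation. Including the cover, the expected total is at most some $M=\tilde O(dNB/\gamma)=\tilde O(d\gamma^{-2-r})$.

To obtain a fixed budget, abort after $2M$ samples and restart, making at most $\lceil\log_2(1/\gamma)\rceil$ attempts. Each attempt finishes with probability at least $1/2$. Conditioning on finishing at most doubles the expected regret, and all attempts fail with probability at most $\gamma$. Take $\gamma$ to be a small constant times $\varepsilon$. ∎

**Item 2.** Let $\omega=\max(p,1-p)$, and take
$$N=\lceil\gamma^{-1/p}\rceil,\qquad s_n=(n+1)^{1-\omega-p},\qquad\alpha=1/(2N^\omega).$$
Then $b_n/s_n\le(n+1)^{\omega-1}$. Hence $L_n\le2(n+1)^\omega$ and $L_nb_n\le2N^{\omega-p}$. By (4), $\alpha V\le2N^{-p}\le2\gamma$. Also,
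$$\psi\le\sum_{n\ge N}(n+1)^{-1-p}\le\gamma/p.$$
So (3) and (5) give expected regret $O(\gamma)$.

There are $T=\tilde O(dN^{\omega+p})$ rounds. Each has expected cost at most $1+\sum_{n<N}s_n=O(N^{2-\omega-p})$. Including the cover, the total is $\tilde O(dN^2)=\tilde O(d\gamma^{-2/p})$. Restart as in item 1. ∎

**Item 3.** Here $b_n=1$. Take $s_n=1$ and $\alpha=\gamma/N$. We modify the algorithm so that it rarely performs trials on groups that cannot be helped. Let $\zeta(z)=\min\{1,\kappa u(\mu,z)\}$, which is at least $u(a,z)$ for all $a\in A$. With probability $\zeta(z)$, perform the trials and set $G_t(a)=\Lambda u(a,z)/\zeta(z)$. Otherwise set $G_t=0$.

This estimator is still unbiased, and $G_t\le N$. Since $\xi\phi_N'(\xi)\le1$, we have $V\le N$, so the right side of (5) is at most $3\gamma$. Given $i$, the expected number of trials is at most $\kappa U_i(\mu)/U_i(\pi_t)\le\kappa/\gamma$, and is zero if $U_i(\mu)=0$.

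We have $U(\bar\pi)\ge\gamma U(\mu)\ge(\gamma/\kappa)x$. For any $q\in(0,1)$, Lemma 3.4 with $\eta=0$ bounds the expected regret by
$$O(\gamma)+\psi(\gamma q/\kappa)+\frac{\ln(\kappa/\gamma)}{e\ln(1/q)}.$$
Fix $\theta>0$, and take
$$\gamma=\frac{\varepsilon}{\ln(1/\varepsilon)},\qquad\ln\frac1q=(1+\theta)\frac{\ln(\kappa/\gamma)}{e\,\varepsilon}.$$
By (2), some $N\le q^{-1}\operatorname{Poly}(1/\varepsilon)$ makes the middle term at most $\gamma$. The expected number of samples is then at most some $M\le q^{-1}\operatorname{Poly}(1/\varepsilon)$. Aborting after $M/\gamma$ samples adds at most $\gamma$ to the regret.

The total regret is at most $\varepsilon/(1+\theta)+o(\varepsilon)$. The logarithm of the budget is $(1+\theta+o(1))\ln(1/\varepsilon)/(e\varepsilon)$. Let $\theta\to0$. ∎

### A.3 The Lower Bounds of Theorem 4.1

We write $\operatorname{avg}$, or a bar, for an average over $j\in\{1,\dots,n\}$.

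**Lemma A.1 (Hidden Bits).** Consider $n$ independent data sources, with source $j$ depending on a fair bit $\sigma_j$. Suppose that source $j$ can raise an *alarm* only if $\sigma_j=1$. Suppose also that any alarm-free outcome of at most $L/2$ draws from it has likelihood ratio in $[1/2,1]$, for $\sigma_j=1$ against $\sigma_j=0$. Let $\Delta_0,\Delta_1\ge0$ be functions with $\Delta_0+\Delta_1\ge c$. If a learner makes at most $nL/8$ draws and outputs $y_1,\dots,y_n$, then
$$\mathbb E\operatorname{avg}\Delta_{\sigma_j}(y_j)\ge c/12.$$

*Proof.* At most $n/4$ sources receive more than $L/2$ draws, and in expectation $n/2$ have $\sigma_j=0$. So in expectation at least $n/4$ sources receive at most $L/2$ draws and raise no alarm. The likelihood of the transcript factors over the sources. For each such source, both values of $\sigma_j$ therefore have posterior probability at least $1/3$. Its conditional expected cost is at least $c/3$. ∎

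We also use the fact that every $f\in[0,1]^n$ with $\sum_jf_j\le d$ is a mixture of indicators of sets of size at most $d$.

**Item 1.** For $p\ge0$, the standard agnostic lower bound $\Omega(d/\varepsilon^2)$ applies with one group (Anthony and Bartlett, 1999).

Let $p=-r<0$. Let $\mathcal H$ consist of the classifiers on $\mathbb N$ with at most $d$ ones, together with the constant $1$. It has $v_0=1/2$ and VC dimension at most $d+1$. Replacing $d$ by $d-1$ affects only constants.

For a large integer $L$, put $t=L^{-1/(1+r)}$ and $n=\lfloor d/t\rfloor$. Form $n$ blocks of $L$ groups, all of equal weight. An ordinary group is uniform on $\{1,\dots,n\}$ with label $0$. If $\sigma_j=1$, one uniformly chosen group of block $j$ is instead the point $j$ with label $1$. The blocks are sources as in Lemma A.1, with label $1$ as the alarm.

A lottery that predicts $1$ at $j$ with probability $f_j$ has
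$$W(f)^{-r}=(1-\bar\sigma/L)(1-\bar f)^{-r}+L^{-1}\operatorname{avg}\sigma_jf_j^{-r}.$$
The vector $f^*=t\sigma$ is feasible, and $W(f^*)^{-r}=1+(1+r)t\bar\sigma+o(t)$. For any $f$, put $y=f/t$. The inequality $(1-\bar f)^{-r}\ge1+r\bar f$ gives
$$W(f)^{-r}\ge W(f^*)^{-r}+t\operatorname{avg}\Delta_{\sigma_j}(y_j)-o(t),$$
where $\Delta_0(y)=ry$ and $\Delta_1(y)=ry+y^{-r}-1-r$. The $o(t)$ terms are uniform in $d$, $f$, and $\sigma$.

These two functions are nonnegative and convex, and vanish only at $0$ and $1$ respectively. Their sum is therefore at least some $c=c(r)>0$. Truncate both at $c$, which preserves this property and the last inequality. Expanding $s^{-1/r}$ at $s=1$ now gives
$$W(f^*)-W(f)\ge\frac tr\operatorname{avg}\Delta_{\sigma_j}(y_j)-o(t).$$
By Lemma A.1, a budget of $nL/8=\Omega(dt^{-2-r})$ leaves expected regret $\Omega(t)$. Take $t$ to be a large constant times $\varepsilon$. ∎

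**Item 2.** Let $\mathcal Z=\mathbb N\cup\{*\}$. Each hypothesis gives utility $1$ to $*$ and to at most $d$ integers, and $0$ to the rest. The pseudodimension is $d$.

Put $n=dL$ for a large integer $L$. One group, of weight $1/2$, is $\delta_*$. For $j\le n$, group $j$ has weight $1/(2n)$. It yields $*$, the alarm, with probability $\sigma_j/L$, and yields $j$ otherwise. Lemma A.1 applies because $(1-1/L)^{L/2}\ge1/2$.

If a lottery serves $j$ with probability $y_j/L$, then $\bar y\le1$ and
$$2W^p-1\le L^{-p}\operatorname{avg}(y_j+\sigma_j)^p.$$
Let $\Delta(s)\ge0$ be the gap between $s^p$ and its tangent at $3/2$, and put $\Delta_\sigma(y)=\Delta(y+\sigma)$. Either $y\le1$ or $y+1\ge2$, so $\Delta_0+\Delta_1\ge c=\min\{\Delta(1),\Delta(2)\}>0$. Since $\mathbb E(\bar y+\bar\sigma)\le3/2$, a learner with at most $dL^2/8$ samples has
$$\mathbb E[2W^p-1]\le L^{-p}\big((3/2)^p-c/12\big).$$

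The feasible choice $y_j=1+\bar\sigma-\sigma_j$ gives every group $j$ utility at least $(1+\bar\sigma-2/L)/L$. It therefore attains $\mathbb E[2W^p-1]\ge L^{-p}((3/2)^p-o(1))$ as $L\to\infty$, uniformly in $d$. Every lottery has $W^p\in[1/2,1]$, so the expected regret is $\Omega(L^{-p})$. Take $L$ to be a small constant times $\varepsilon^{-1/p}$. ∎

**Item 3.** Let $\mathcal Z=\{\bot,0,1,2,\dots\}$. The utility functions are the indicators of the pairs $\{0,n\}$ for $n\ge1$, and of $P=\{1,2,\dots\}$. No three points are shattered. An even mixture of $P$ and $\{0,1\}$ shows that the class is $2$-coverable.

Suppose a learner with a large budget $m$ has expected regret at most $\varepsilon$. Use weights $(1-\beta,\beta)$ with $\beta=1/\ln m$, and put $q=1/(m\ln m)$. Let $\mu$ be its mean output on $(\delta_0,\delta_\bot)$. As in Lemma 3.5, for every $n\ge1$ the lottery $\mu$ has regret at most $\varepsilon/(1-qm)$ on
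$$D_1=\delta_0,\qquad D_2=(1-q)\delta_\bot+q\delta_n.$$

The pair $\{0,n\}$ attains welfare $q^\beta$. Let $t$ be the mass that $\mu$ puts on $P$. Its mass on $\{0,n\}$ tends to $0$ as $n\to\infty$, so its welfare tends to $(1-t)^{1-\beta}(qt)^\beta\le q^\beta\beta^\beta$. Therefore
$$\varepsilon\ge(1-qm)\,q^\beta(1-\beta^\beta)=(1-o(1))\,\frac{\ln\ln m}{e\ln m}.$$
Inverting gives $\ln m_0(\varepsilon,2)\ge(1-o(1))\ln(1/\varepsilon)/(e\varepsilon)$. ∎
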